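# Exact Local Second Law for Langevin Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second law constrains only the sum of the entropy flows from a system to its baths. We determine which spatial patterns of these flows can be sustained. For finite networks of overdamped or underdamped Langevin systems, with independent additive noises and arbitrary square-integrable positional forces, we prove a second law for every nonnegative weighting of the nodes. The interactions enter through one conductance per bond, set by its mean-square force. In steady state these inequalities are complete: if nodes may contain several coordinates, every pattern that obeys them is realized by a linear network. For pair interactions, they imply that the Schrödinger operator whose potential is the entropy flow has no negative eigenvalue. A Maxwell demon that steadily absorbs entropy at one node and releases it only at another therefore obeys $1/q_{\rm in}-1/q_{\rm out}\ge R$, where $R$ is the effective resistance between the two nodes.

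---

The second law restricts how much entropy a steady state delivers to its baths, but not where. One part of a system may absorb heat indefinitely while another part pays for it, as in an autonomous Maxwell demon. Information thermodynamics accounts for this by adding a learning rate to the entropy balance of each part [1–3]. Learning rates are bounded in terms of entropy production (EP) and Fisher information [4,5], but these bounds do not display the distance between the parts. Trade-off relations for heat currents [6,7] and bounds based on the locality of the dynamics [8,9] constrain the total EP, and the probability that a random network contains a demon has also been estimated [10]. Classical irreversible thermodynamics does have a local entropy balance, at the price of assuming local equilibrium [11]. We know of no answer to a more basic question: given a network and the strengths of its bonds, which spatial patterns of heat flow are possible?

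This Letter answers the question for finite Langevin networks with independent additive noises, when bond strength is measured by mean-square force and the nodes may have any internal structure. For pair bonds, a steady pattern is possible exactly when it can be produced by entropy currents flowing through resistors on the bonds, together with nonnegative production at the nodes. Each resistor deposits half of its Joule dissipation at either end. No linearity, reciprocity, mixing, or proximity to equilibrium is assumed.

Our starting point is the splitting of local EP into self and interaction channels. Cho and Jeong [5] identified this splitting with the chain rule for midpoint information, and its current-space form goes back to Refs. [12,13]. We apply it to a whole nested family of cuts. The idea of bounding a flux across a cut by the square root of the nearby dissipation is older; see Holley and Stroock [14] and Refs. [6,7,15]. The new step is a way of sharing the dissipation among all the cuts that loses nothing, so that the resulting law has an exact converse.

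***Main inequality.***—Let $V$ be a finite set of nodes, each containing finitely many real coordinates. A bond $e$ is a set of two or more nodes. A coordinate $\alpha$ of node $i$ obeys

$$
M_\alpha\ddot x_\alpha=-\gamma_\alpha\dot x_\alpha+F_\alpha+\sqrt{2\gamma_\alpha T_\alpha}\,\xi_\alpha,
\qquad
F_\alpha=F^0_\alpha(x_i,t)+\sum_{e\ni i}F^e_\alpha(x_e,t). \tag{1}
$$

Here $x_i$ and $x_e$ collect the positions in node $i$ and in the nodes of $e$. The $\xi_\alpha$ are independent unit white noises, $\gamma_\alpha,T_\alpha>0$ and $M_\alpha\ge0$ are constants, and $k_B=1$. Massless coordinates are overdamped. The state $z_A$ of a set $A\subseteq V$ consists of its positions and the velocities $u_\alpha$ of its massive coordinates.

We make two regularity assumptions throughout, including for steady states. The initial state has finite second moments and finite Shannon entropy $H$. Each term $F^0_\alpha,F^e_\alpha$ has a finite time-integrated mean square along the solution on the interval $[0,\tau]$ considered.

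Let $\dot Q_\alpha$ be the mean heat released per unit time to the bath of $\alpha$ [16]. The entropy flow from node $i$ and the *conductance* of bond $e$ are

$$
q_i=\sum_{\alpha\in i}\frac{\dot Q_\alpha}{T_\alpha},
\qquad
K_e=\frac14\sum_\alpha m_\alpha\frac{\langle (F^e_\alpha)^2\rangle}{\gamma_\alpha T_\alpha}, \tag{2}
$$

where $m_\alpha$ is the number of bonds that act on coordinate $\alpha$. Any splitting of the force of the form (1) may be used. When $m_\alpha=1$, $K_e$ is the capacity of a white-noise channel whose input power is that of the bond forces [12]. For bounded bond forces it is bounded a priori, whatever happens inside the nodes.

Given weights $w_i\ge0$, let $w_e^+$ and $w_e^-$ be the largest and smallest weights on $e$. Each level $\ell\ge0$ defines a cut $A_\ell=\{i:w_i>\ell\}$, $B_\ell=V\setminus A_\ell$. With the convention $0/0=0$, set

$$
\mathcal E(w)=\sum_eK_e\frac{(w_e^+-w_e^-)^2}{2(w_e^++w_e^-)},
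\qquad
\mathcal S_w=\int_0^\infty\!\Big[H(z_{A_\ell})-\tfrac12I(z_{A_\ell};z_{B_\ell})\Big]\mathrm d\ell, \tag{3}
$$

where $I$ is mutual information. The weighted entropy $\mathcal S_w$ is a Lovász extension [17]. It equals $\sum_iw_iH(z_i)$ when the nodes are independent.

**Theorem 1 (local second law).** *Under the assumptions above, for every $w\ge0$, $\mathcal S_w$ is absolutely continuous in time and, at almost every time,*

$$
\frac{\mathrm d\mathcal S_w}{\mathrm dt}+\sum_iw_iq_i\ge-\mathcal E(w). \tag{4}
$$

*In particular, every steady state satisfies*

$$
\sum_iw_iq_i+\mathcal E(w)\ge0\qquad\text{for all }w\ge0. \tag{5}
$$

Constant weights give the ordinary second law. Equation (5) contains no information-theoretic quantity, only heats and mean-square forces.

***Proof from the self and interaction channels.***—Let $\rho$ be the density of the full state, and write $\|h\|^2=\langle h^2\rangle$. We normalize the forces as $f_\alpha=F_\alpha/\sqrt{\gamma_\alpha T_\alpha}$ and $g_{e\alpha}=F^e_\alpha/\sqrt{\gamma_\alpha T_\alpha}$. The normalized current velocities and the heats are

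$$
\begin{aligned}
M_\alpha=0:&\quad v_\alpha=f_\alpha-\sqrt{\tfrac{T_\alpha}{\gamma_\alpha}}\,\partial_{x_\alpha}\ln\rho,
&\frac{\dot Q_\alpha}{T_\alpha}&=\langle f_\alpha v_\alpha\rangle,\\
M_\alpha>0:&\quad v_\alpha=\sqrt{\tfrac{\gamma_\alpha}{T_\alpha}}\Big(u_\alpha+\tfrac{T_\alpha}{M_\alpha}\partial_{u_\alpha}\ln\rho\Big),
&\frac{\dot Q_\alpha}{T_\alpha}&=\gamma_\alpha\Big(\frac{\langle u_\alpha^2\rangle}{T_\alpha}-\frac1{M_\alpha}\Big).
\end{aligned} \tag{6}
$$

The total EP rate is $\sigma=\sum_\alpha\|v_\alpha\|^2$. For a cut $\{A,B\}$, let $\Pi_A=\mathbb E[\,\cdot\,|z_A]$ and $\Pi_A^\perp=1-\Pi_A$. The two channels of $A$ are

$$
\sigma_A^{\rm self}=\sum_{\alpha\in A}\|\Pi_Av_\alpha\|^2,
\qquad
\sigma_{A|B}^{\rm int}=\sum_{\alpha\in A}\|\Pi_A^\perp v_\alpha\|^2. \tag{7}
$$

For overdamped dynamics these are the channels of Ref. [5]. Writing $q_A=\sum_{i\in A}q_i$, the marginal entropy obeys

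$$
\dot H(z_A)+q_A=\sigma_A^{\rm self}+\Phi_A,
\qquad
\Phi_A=\sum_{\alpha\in A}\sum_e\langle v_\alpha\,\Pi_A^\perp g_{e\alpha}\rangle, \tag{8}
$$

as shown in End Matter A. Only bonds that cross the cut contribute to $\Phi_A$, since $\Pi_A^\perp$ annihilates functions of $z_A$.

We add Eq. (8) for $A$ and for $V$, subtract it for $B$, and divide by two. This gives

$$
\frac{\mathrm d}{\mathrm dt}\Big[H(z_A)-\tfrac12I(z_A;z_B)\Big]+q_A
=\sigma_A^{\rm self}+\tfrac12\big(\sigma^{\rm int}_{A|B}+\sigma^{\rm int}_{B|A}\big)+\tfrac12(\Phi_A-\Phi_B). \tag{9}
$$

Now take $A=A_\ell$ and integrate over $\ell$. The left side becomes the left side of Eq. (4). For a given coordinate $\alpha$, let $\Pi_\ell$ denote conditioning on the side of the cut that contains $\alpha$. This coordinate contributes

$$
d_\alpha(\ell)=\mathbf 1_{\{\alpha\in A_\ell\}}\|\Pi_\ell v_\alpha\|^2+\tfrac12\|\Pi_\ell^\perp v_\alpha\|^2\ge0
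$$

to the channel terms. We share this amount equally among the $m_\alpha$ bonds that act on $\alpha$. The integrated right side of Eq. (9) is then at least $\sum_{e,\alpha}X_{e\alpha}$, summed over pairs with $\|g_{e\alpha}\|>0$, where

$$
X_{e\alpha}=\frac1{m_\alpha}\int_0^\infty d_\alpha(\ell)\,\mathrm d\ell-\frac{\|g_{e\alpha}\|}2\int_{w_e^-}^{w_e^+}y(\ell)\,\mathrm d\ell. \tag{10}
$$

Here $y(\ell)=|\langle v_\alpha\Pi_\ell^\perp\hat g\rangle|$ and $\hat g=g_{e\alpha}/\|g_{e\alpha}\|$.

If $w_e^+=w_e^-$, then $X_{e\alpha}\ge0$. Otherwise fix a level $\ell\in[w_e^-,w_e^+)$. We bound $y(\ell)$ in two ways. First, the interaction channel at the same level gives, by the Cauchy–Schwarz inequality,

$$
d_\alpha(\ell)\ge\tfrac12y(\ell)^2. \tag{11}
$$

Second, at any lower level $\ell'<w_e^-$ the whole bond lies in $A_{\ell'}$. The self channel therefore resolves $\hat g$, so $\|\Pi_{\ell'}v_\alpha\|\ge|\langle v_\alpha\hat g\rangle|$. Since $2\Pi_\ell^\perp-1$ is an isometry, we also have Buzano's inequality [18], $y(\ell)\le\frac12(|\langle v_\alpha\hat g\rangle|+\|v_\alpha\|)$. Hence

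$$
d_\alpha(\ell')=\tfrac12\big(\|\Pi_{\ell'}v_\alpha\|^2+\|v_\alpha\|^2\big)
\ge\tfrac12\big(\langle v_\alpha\hat g\rangle^2+\|v_\alpha\|^2\big)\ge y(\ell)^2. \tag{12}
$$

Average Eq. (12) over $\ell$, integrate it over $\ell'\in[0,w_e^-)$, and add the integral of Eq. (11). We obtain

$$
\int_0^\infty d_\alpha\,\mathrm d\ell\ge\frac{w_e^++w_e^-}{2(w_e^+-w_e^-)}\int_{w_e^-}^{w_e^+}y^2\,\mathrm d\ell .
$$

Inserting this into Eq. (10) and minimizing the quadratic in $y$ at each level yields

$$
X_{e\alpha}\ge-\frac{m_\alpha\|g_{e\alpha}\|^2}{4}\,\frac{(w_e^+-w_e^-)^2}{2(w_e^++w_e^-)}.
$$

The right sides sum to $-\mathcal E(w)$, which proves Theorem 1. $\square$

Equation (8) also limits what coarse-graining can hide. In a steady state, comparing it for $A$, $B$, and $V$ gives $\sigma^{\rm int}_{A|B}+\sigma^{\rm int}_{B|A}=\Phi_A+\Phi_B$. The Cauchy–Schwarz inequality then yields the area law

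$$
\sigma^{\rm int}_{A|B}+\sigma^{\rm int}_{B|A}\le4\sum_{e\text{ crossing the cut}}K_e,
$$

however long ranged the correlations are.

***Exact converse.***—Fix the nodes, the bonds, and numbers $K_e>0$. Call $q\in\mathbb R^V$ *realizable* if it is the pattern of entropy flows in a steady state of some system (1) on this network with conductances at most $K_e$. The number of coordinates in each node is free.

**Theorem 2 (completeness).** *A pattern $q$ is realizable if and only if it satisfies Eq. (5). It is then realized by a linear overdamped system, at any prescribed node temperatures. If all bonds are pairs, these conditions are also equivalent to the existence of bond currents $J_{j\to i}=-J_{i\to j}$ such that*

$$
q_i\ge\sum_{j\sim i}\Big(J_{j\to i}+\frac{J_{j\to i}^2}{2K_{ij}}\Big)\qquad\text{for every }i. \tag{13}
$$

The proof, in End Matter B, places independent Brownian gyrators [19] on the bonds. Thus nonlinearity, inertia, and correlations that span the network do not enlarge the set of steady patterns. A many-body bond can do no more than pair bonds that share its conductance.

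Equation (13) is a local entropy balance that holds arbitrarily far from equilibrium. A bond that carries a current $J$ produces at least $J^2/K$ and delivers half of it to each end. If the conductances on a connected graph are made large enough, any given pattern with $\sum_iq_i>0$ satisfies Eq. (13). Some measure of bond strength is therefore indispensable in a local second law.

***Schrödinger form.***—In this section and the next, all bonds are pairs. Let $\mathsf L$ be the graph Laplacian, $\psi^\intercal\mathsf L\psi=\sum_{\{i,j\}}K_{ij}(\psi_i-\psi_j)^2$, and let $\mathsf q$ be the diagonal matrix of entropy flows. For $w=\psi^2$ with $\psi\ge0$, each term of $\mathcal E(w)$ equals $K_{ij}(\psi_i-\psi_j)^2$ times the factor

$$
\frac{(\psi_i+\psi_j)^2}{2(\psi_i^2+\psi_j^2)}\in\big[\tfrac12,1\big].
$$

Replacing $\psi$ by $|\psi|$ does not increase $\psi^\intercal\mathsf L\psi$. Theorem 2 therefore gives

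$$
\tfrac12\mathsf L+\mathsf q\succeq0
\quad\Longrightarrow\quad q\text{ is realizable}
\quad\Longrightarrow\quad \mathsf L+\mathsf q\succeq0. \tag{14}
$$

The factor $\frac12$ can be raised toward $1$ when the ground state varies slowly from node to node (End Matter C).

A region that absorbs heat is thus a potential well, and it may never be deep enough to bind a state. The same structure appears in quantum field theory, where Fewster and Teo expressed the limits on negative energy density as an eigenvalue problem [20].

For example, take a piece of $\mathbb Z^d$ with nearest-neighbor conductances at most $K$. Suppose that $q_i\le-\varepsilon$ throughout a cube of side $n$. Testing Eq. (14) with the Dirichlet ground state of the cube gives

$$
\varepsilon\le\frac{d\pi^2K}{(n+1)^2}, \tag{15}
$$

regardless of the dissipation outside. Uniform cooling can therefore remove entropy at a total rate of order $n^{d-2}$ at most, which is smaller than the surface area. The constant in Eq. (15) is asymptotically sharp (End Matter C).

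***Maxwell demon at a distance.***—In a steady state of a connected network, let node $a$ absorb entropy at rate $q_{\rm in}=-q_a>0$ and let node $b$ release it at rate $q_{\rm out}=q_b$. Suppose that $q_i\le0$ at all other nodes. Either of $a$ and $b$ may stand for a whole region. Let $R$ be the effective resistance between them in the electrical network with conductances $K_{ij}$. Then

$$
\frac1{q_{\rm in}}-\frac1{q_{\rm out}}\ge R. \tag{16}
$$

To prove this, take $\psi_a=1$, $\psi_b=c$, and $\psi$ harmonic elsewhere, so that $\psi^\intercal\mathsf L\psi=(1-c)^2/R$. Equation (14) gives $q_{\rm in}\le c^2q_{\rm out}+(1-c)^2/R$. Minimizing over $c$ gives $q_{\rm in}\le(R+1/q_{\rm out})^{-1}$, which is Eq. (16).

The same minimization for $\frac12\mathsf L$ shows that all positive rates with $1/q_{\rm in}-1/q_{\rm out}\ge2R$ are realizable, with $q_i=0$ elsewhere. On long uniform chains, Eq. (16) itself is asymptotically attained (End Matter C).

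The efficiency $q_{\rm in}/q_{\rm out}$ is therefore at most $1-q_{\rm in}R$, and the supremum of $q_{\rm in}$ lies between $1/(2R)$ and $1/R$. On $\mathbb Z^d$ with equal conductances, let $a$ be the origin and let $b$ be the boundary of a box of radius $n$. The known lattice resistances [21] give

$$
\sup q_{\rm in}\asymp
\begin{cases}
K/n,&d=1,\\
K/\ln n,&d=2,\\
K,&d\ge3.
\end{cases}
$$

A demon can keep up a fixed cooling rate while releasing its heat arbitrarily far away exactly when the random walk on the lattice is transient.

The law also limits finite-time erasure. Suppose that the nodes are independent at times $0$ and $\tau$. Integrating Eq. (4) shows that $\bar q_i=[\Delta H(z_i)+\int_0^\tau q_i\,\mathrm dt]/\tau$ satisfies Eq. (5) with the time-averaged conductances. Let node $a$ and its baths lose $N$ nats, and let no node other than $b$ have $\bar q_i>0$. By Eq. (16), $\tau>NR$, and $b$ and its baths must gain at least $N/(1-NR/\tau)$ nats. Landauer's cost thus grows with the resistance to the place where it is paid.

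Finally, let each node have a single temperature and choose $w_i=T_i$. The steady power output is the net absorbed heat $-\sum_iT_iq_i$. Its maximum over all realizable patterns is exactly

$$
\mathcal E(T)=\sum_{\{i,j\}}K_{ij}\frac{(T_i-T_j)^2}{2(T_i+T_j)},
$$

and it is attained by the construction in End Matter B. This is at most $\sum K_{ij}(\sqrt{T_i}-\sqrt{T_j})^2$, a sum of terms of Curzon–Ahlborn form [22].

***Discussion.***—The two channels of Ref. [5] have distinct roles in an extended system. At a cut through a bond, the interaction channel pays for the entropy flux that the bond carries. At every cut that encloses the bond, the self channel records the same flux. Combining the two gives a family of second laws to which nothing can be added, in steady state, without more information about the system than its conductances.

The converse uses several coordinates per node, and either nonreciprocal forces or several temperatures per node. We have not determined the possibly smaller set of patterns available to reciprocal bonds at a single temperature. Noise correlations between nodes, such as hydrodynamic ones, are also outside our setting. The inequality itself is not special to diffusions: End Matter D proves Eq. (5) for multipartite jump processes, with a conductance whose numerical constant we do not claim to be optimal.

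## End Matter

### A. Proof of the marginal entropy balance, Eq. (8)

The process $z_A$ is generally not Markovian, and its effective drift need not be smooth. We therefore prove the standard entropy formula in the generality required.

**Lemma.** *Let $Z=(Y,U)$ satisfy $\mathrm dY=\mathsf CU\,\mathrm dt$ and $\mathrm dU=c_t\,\mathrm dt+\sqrt2\,\mathrm dW$. Here $\mathsf C$ is a constant matrix, $c$ is progressively measurable with $\int_0^\tau\langle|c_t|^2\rangle\mathrm dt<\infty$, and $Y$ may be absent. Suppose that $Z_0$ has finite second moments and finite entropy. Then $Z_t$ has a density $\rho_t$, the score $s=\nabla_u\ln\rho_t$ satisfies $\int_0^\tau\langle|s|^2\rangle\mathrm dt<\infty$, and for $t\le\tau$,*

$$
H(Z_t)-H(Z_0)=\int_0^t\langle|s|^2-c\cdot s\rangle\,\mathrm dt'. \tag{17}
$$

*Proof.* The second moments of $Z_t$ are bounded on $[0,\tau]$. Let $\tilde Z=(\tilde Y,\tilde U)=(Y+\epsilon G',U+\epsilon^2G)$, with independent standard Gaussian vectors $G,G'$. Its density $\tilde\rho$ is smooth and positive, with $|\ln\tilde\rho(z)|\le C_\epsilon(1+|z|^2)$. Its scores are

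$$
\nabla_y\ln\tilde\rho=-\epsilon^{-1}\mathbb E[G'|\tilde Z],
\qquad
\tilde s=\nabla_u\ln\tilde\rho=-\epsilon^{-2}\mathbb E[G|\tilde Z].
$$

Itô's formula applied to the Gaussian kernel gives $\partial_t\tilde\rho=-\nabla\cdot(\tilde\rho\tilde c)+\Delta_u\tilde\rho$, where $\tilde c=\mathbb E[(\mathsf CU,c)|\tilde Z]$.

Multiply this equation by $1+\ln\tilde\rho$ and by a cutoff $\chi(z/\Lambda)$ that equals one on $|z|\le\Lambda$, and integrate by parts. The term containing $\nabla\chi$ is bounded by a constant times

$$
\int_0^\tau\big\langle(|\tilde c|+|\tilde s|)(1+|\tilde Z|)\mathbf 1_{|\tilde Z|>\Lambda}\big\rangle\mathrm dt,
$$

which vanishes as $\Lambda\to\infty$. Hence

$$
H(\tilde Z_t)-H(\tilde Z_0)=\int_0^t\big\langle|\tilde s|^2-c\cdot\tilde s-\mathsf CU\cdot\nabla_y\ln\tilde\rho\big\rangle\mathrm dt'. \tag{18}
$$

In the last term write $U=\tilde U-\epsilon^2G$. The part containing $\tilde U$ vanishes on integration over $y$, and the rest is $O(\epsilon)$.

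The second moments bound $H(\tilde Z_t)$ from above, and $H(\tilde Z_0)\ge H(Z_0)$. Equation (18) therefore bounds $\int_0^\tau\langle|\tilde s|^2\rangle\mathrm dt$ from above and $H(\tilde Z_t)$ from below, uniformly in $\epsilon\le1$.

Entropy is upper semicontinuous under convergence in law together with second moments, and adding independent noise does not decrease it. Thus $H(\tilde Z_t)\to H(Z_t)>-\infty$. Lower semicontinuity of Fisher information and Fatou's lemma show that $s$ exists and is square integrable.

It follows that $\tilde s=\mathbb E[s(Z)|\tilde Z]$ at almost every time. This has norm at most $\|s\|$. It converges to $s(Z)$ in mean square, as one sees by approximating $s$ by bounded continuous functions. Dominated convergence in Eq. (18) gives Eq. (17). $\square$

After rescaling, the lemma applies to $z_A$. The positions of massive coordinates form $Y$, and the remaining variables form $U$. Integrating out $z_B$ shows that the marginal score is $\Pi_A$ applied to the full score. We drop the index $\alpha$ and write $\Pi=\Pi_A$.

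A massless coordinate has normalized score $f-v$. Its contribution to $\dot H(z_A)$ is

$$
\|\Pi(f-v)\|^2-\langle f\,\Pi(f-v)\rangle=\|\Pi v\|^2-\langle v\,\Pi f\rangle .
$$

Adding $\dot Q/T=\langle fv\rangle$ gives $\|\Pi v\|^2+\langle v\,\Pi^\perp f\rangle$.

For a massive coordinate let $s=\partial_u\ln\rho$. Then $\langle us\rangle=-1$, and $\langle Fs\rangle=0$ because $F$ does not depend on $u$. Its contribution to $\dot H(z_A)$ is

$$
\frac{\gamma T}{M^2}\|\Pi s\|^2-\frac{\gamma}{M}+\frac1M\langle F\,\Pi^\perp s\rangle .
$$

Adding $\dot Q/T$ from Eq. (6) again gives $\|\Pi v\|^2+\langle v\,\Pi^\perp f\rangle$.

In both cases $\Pi^\perp$ annihilates $F^0$. Summing over $\alpha\in A$ proves Eq. (8).

### B. Proof of Theorem 2

Necessity of Eq. (5) follows from Theorem 1, since $\mathcal E$ increases with each $K_e$. For sufficiency we first build one optimal bond.

Let $0<J\le k$ and $\theta=J/(2k)$. Take two massless coordinates $x,y$ at arbitrary temperatures, rescaled to have unit diffusion coefficients, and let

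$$
\begin{aligned}
\dot x&=-2k\theta^2(1+\theta)x+g_x+\sqrt2\,\xi_x,&\quad g_x&=2k(1-\theta)[y-(1+\theta)x],\\
\dot y&=-2k\theta^2(1-\theta)y+g_y+\sqrt2\,\xi_y,&\quad g_y&=2k(1+\theta)[x-(1-\theta)y].
\end{aligned} \tag{19}
$$

Here $g_x,g_y$ are the normalized bond forces. Consider

$$
\rho\propto\exp\{-k[(1+\theta)x^2+(1-\theta)y^2-2(1-\theta^2)xy]\}.
$$

The quadratic form in brackets has positive trace and determinant $\theta^2(1-\theta^2)>0$, so $\rho$ is normalizable. Direct substitution gives

$$
g_x=-\partial_y\ln\rho,\qquad g_y=-\partial_x\ln\rho,\qquad v_x=-\theta g_x,\qquad v_y=\theta g_y .
$$

The current $\theta(\partial_y\rho,-\partial_x\rho)$ is divergence free, so $\rho$ is stationary. Integration by parts gives

$$
\langle xg_x\rangle=\langle yg_y\rangle=0,\qquad\|g_x\|^2=2k(1-\theta),\qquad\|g_y\|^2=2k(1+\theta).
$$

The conductance is therefore $k$, and the entropy flows are

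$$
q_x=-\theta\|g_x\|^2=-J+\frac{J^2}{2k},
\qquad
q_y=\theta\|g_y\|^2=J+\frac{J^2}{2k}. \tag{20}
$$

If one chooses $T_x/T_y=(1+\theta)/(1-\theta)$, the forces derive from a potential. At other temperatures they are nonreciprocal.

Next, for each bond $e$ and each ordered pair $i\ne j$ in $e$, choose numbers $0\le J_{eij}\le k_{eij}$ with $\sum_{i,j}k_{eij}\le K_e$. Let $\delta_i$ be the unit vector of node $i$. Define $\mathcal C$ as the set of $q$ such that, for some such choice,

$$
q\ge\sum_{e,i,j}\Big[J_{eij}(\delta_j-\delta_i)+\frac{J_{eij}^2}{2k_{eij}}(\delta_i+\delta_j)\Big] \tag{21}
$$

holds componentwise.

Every $q\in\mathcal C$ is realizable. For each nonzero $J_{eij}$, use an independent copy of Eq. (19) with $x$ in node $i$ and $y$ in node $j$, and assign its bond forces to $e$. Each coordinate then feels one bond, so the conductance of $e$ is at most $K_e$. Any surplus in Eq. (21) is produced by a further copy lying inside a single node. That copy uses no bond, and its net flow $J^2/k$ can take any positive value.

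The function $J^2/k$ is continuous and jointly convex on $0\le J\le k$, and the parameters range over a compact convex set. Hence $\mathcal C$ is closed and convex. It is also stable under adding nonnegative vectors. By the separation theorem, $q\in\mathcal C$ if and only if $w\cdot q\ge\min_{q'\in\mathcal C}w\cdot q'$ for all $w\ge0$.

For $w_i>w_j$,

$$
\min_{0\le J\le k}\Big[-J(w_i-w_j)+\frac{J^2}{2k}(w_i+w_j)\Big]=-k\,\frac{(w_i-w_j)^2}{2(w_i+w_j)}, \tag{22}
$$

with the minimum at $J=k(w_i-w_j)/(w_i+w_j)$. For $w_i\le w_j$ the minimum is zero. The last fraction in Eq. (22) increases with $w_i$ and decreases with $w_j$. It is therefore optimal to put all of $K_e$ on a pair with weights $w_e^+,w_e^-$. This gives $\min_{q'\in\mathcal C}w\cdot q'=-\mathcal E(w)$, so Eq. (5) implies $q\in\mathcal C$.

Finally, suppose that all bonds are pairs. Given Eq. (21), set $J_{i\to j}=J_{eij}-J_{eji}$. Then $J_{i\to j}^2/K_{ij}\le J_{eij}^2/k_{eij}+J_{eji}^2/k_{eji}$, and Eq. (13) follows. Conversely, multiplying Eq. (13) by $w_i$, summing, and completing the square on each bond gives Eq. (5). $\square$

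### C. Sharpness for slowly varying patterns

Let all bonds be pairs. Suppose that $\psi>0$ satisfies $(\kappa\mathsf L+\mathsf q)\psi\ge0$ componentwise, where

$$
0<\kappa\le\min_{\{i,j\}}\frac{4\psi_i\psi_j}{(\psi_i+\psi_j)^2}.
$$

We claim that $q$ is realizable. Put $r=\psi_j/\psi_i$ and $J_{j\to i}=\frac12\kappa K_{ij}(r-1/r)$. The condition on $\kappa$ gives

$$
J_{j\to i}+\frac{J_{j\to i}^2}{2K_{ij}}
\le\frac{\kappa K_{ij}}2\Big[r-\frac1r+\frac{(r-1)^2}{r}\Big]=\kappa K_{ij}(r-1).
$$

The sum over $j$ is $-\kappa(\mathsf L\psi)_i/\psi_i\le q_i$, so Eq. (13) holds. When the ratios of neighboring values of $\psi$ tend to one, we may let $\kappa\to1$.

In the next two examples we take $q_i=-\kappa(\mathsf L\psi)_i/\psi_i$.

On a uniform chain of $n$ bonds, let $\psi$ fall linearly from $1$ to a fixed $\eta\in(0,1)$. Then $q$ vanishes in the interior, $q_{\rm in}/q_{\rm out}=\eta$, and $1/q_{\rm in}-1/q_{\rm out}=R/\kappa$. Equation (16) is therefore attained as $n\to\infty$, at every such efficiency.

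For the cube $\{1,\dots,n\}^d$ inside a larger box with conductances $K$, fix $\delta\in(0,1)$ and set $\omega=(1-\delta)\pi/(n+1)$. Take

$$
\psi_i=\prod_{\mu=1}^d\cos\Big[\omega\Big(\bar\imath_\mu-\frac{n+1}2\Big)\Big],
$$

where $\bar\imath_\mu$ is the coordinate $i_\mu$ clipped to $[0,n+1]$. Neighboring ratios are $1+O(1/n)$ at fixed $\delta$, and $q_i=-2\kappa dK(1-\cos\omega)$ on the cube. Letting $n\to\infty$ and then $\delta\to0$ shows that the constant in Eq. (15) is sharp.

### D. Multipartite jump processes

Consider a stationary irreducible Markov jump process on a finite product of node state spaces. Each jump changes one node, and each possible jump has a possible reverse. Suppose that the rates of node $i$ depend only on the nodes in a set $e_i\ni i$. Suppose also that changing the states of the other nodes changes the logarithm of any such rate by at most $\Delta_i$.

Write $\lambda$ for the rate of a jump $x\to x'$ and $\phi=p(x)\lambda$ for its flux, with primes on $\lambda$ and $\phi$ denoting the reverse jump. Let $\sum^{(i)}$ run over the directed jumps of node $i$, and define

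$$
\mathcal A_i=\sum\nolimits^{(i)}\phi,\qquad
q_i=\sum\nolimits^{(i)}\phi\ln\frac{\lambda}{\lambda'},\qquad
\sigma_i=\sum\nolimits^{(i)}\phi\ln\frac{\phi}{\phi'} .
$$

**Proposition.** *For such a process, Eq. (5) holds with one bond $e_i$ for each node and $K_{e_i}=\frac94\mathcal A_i\Delta_i^2$.*

*Proof.* Stationarity gives $\sum_i(q_i-\sigma_i)=0$. For a cut $\{A,B\}$, stationarity of the mean of $\ln p(x_B)$ gives

$$
\sum_{i\in B}(q_i-\sigma_i)=\sum_{i\in B}l_i^B,
\qquad
l_i^B=\sum\nolimits^{(i)}\phi\ln\frac{p(x_A|x_B')}{p(x_A|x_B)} .
$$

Let $\bar\lambda=\mathbb E[\lambda|x_B]$ and $\bar\phi=p(x_B)\bar\lambda$. Then

$$
l_i^B=\sum\nolimits^{(i)}\phi\ln\frac{\lambda\bar\lambda'}{\bar\lambda\lambda'}-\Big[\sigma_i-\sum\nolimits^{(i)}\phi\ln\frac{\bar\phi}{\bar\phi'}\Big].
$$

The bracket is nonnegative by the log-sum inequality. If $e_i\subseteq B$, then $\lambda=\bar\lambda$ and $l_i^B\le0$. In general, the first logarithm is odd under reversal and at most $2\Delta_i$ in magnitude. Since $\sum^{(i)}(\phi-\phi')^2/(\phi+\phi')\le\sigma_i$, we obtain

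$$
l_i^B\le\Delta_i\sum\nolimits^{(i)}|\phi-\phi'|\le\Delta_i\sqrt{2\mathcal A_i\sigma_i}.
$$

For a second bound, fix a jump $x_B\to x_B'$ and let $\nu(x_A)=p(x_A|x_B)\lambda/\bar\lambda$. Its contribution to $l_i^B$ is

$$
\bar\phi\,\big[D_{\rm KL}(\nu\|p(\cdot|x_B))-D_{\rm KL}(\nu\|p(\cdot|x_B'))\big].
$$

The first divergence equals $\int_0^1\beta\,\mathrm{Var}_\beta(\ln\lambda)\,\mathrm d\beta$, where the variance is taken in the law proportional to $p(\cdot|x_B)\lambda^\beta$. That variance is at most $\Delta_i^2/4$. Hence $l_i^B\le\mathcal A_i\Delta_i^2/8$.

Now integrate over the cuts $B_\ell$. Node $i$ can have $l_i^{B_\ell}>0$ only for $w_i\le\ell<w_{e_i}^+$, an interval of length $h_i=w_{e_i}^+-w_i$. Therefore

$$
\begin{aligned}
\sum_iw_iq_i&=\sum_iw_i\sigma_i-\int_0^\infty\sum_{i\in B_\ell}l_i^{B_\ell}\,\mathrm d\ell\\
&\ge\sum_i\Big[w_i\sigma_i-h_i\min\big\{\Delta_i\sqrt{2\mathcal A_i\sigma_i},\ \mathcal A_i\Delta_i^2/8\big\}\Big]\\
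&\ge-\sum_i\frac{\mathcal A_i\Delta_i^2\,h_i^2}{\max\{2w_i,8h_i\}} .
\end{aligned}
$$

We have $2(w_{e_i}^++w_i)=4w_i+2h_i\le\frac94\max\{2w_i,8h_i\}$. The $i$th term in the last sum is thus at most $K_{e_i}(w_{e_i}^+-w_i)^2/[2(w_{e_i}^++w_i)]$. Replacing $w_i$ by $w_{e_i}^-$ can only increase this expression, and Eq. (5) follows. $\square$
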